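\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\Sch}{\mathrm{Sch}}
\newcommand{\Fact}{\mathrm{Fact}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\pred}{\mathsf{pred}}
\newcommand{\shift}{\mathsf{shift}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}

\begin{document}

\title{Conditional Logics with Simplification and Distribution:\\
The Valid Schemata Are Not Axiomatizable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simplification of disjunctive antecedents can be added to Lewis' and
Stalnaker's conditional logics if the replacement of equivalents is
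restricted. This paper studies the logics which keep the original
theorems for disjunction-free formulas and allow four laws to be
applied in any context: simplification together with its converse,
a De Morgan law, distribution of conjunction over disjunction, and
distribution of a conditional with a disjunction-free antecedent over
a disjunctive consequent. It first shows that the valid schemata of
these propositional logics are not recursively enumerable. Neither
are the schemata for replacing equivalent antecedents that can safely
be retained. The result uses conditionals inside antecedents, and holds
for every system of Lewis without the absoluteness axiom, including
Stalnaker's $\mathbf{C2}$. Then, over $\mathbf{V}$, $\mathbf{VC}$ and
$\mathbf{C2}$, validity of single formulas is shown to be
$k$-\textsc{ExpTime}-complete at each nesting depth $k\geq1$, and
\textsc{Tower}-complete in general. Finally, translating these formulas
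back into the original language is shown to require a non-elementary
increase in length.
\end{abstract}

\section{Introduction}

The axiom of simplification of disjunctive antecedents (SDA) licenses
the step from $\varphi\lor\psi>\chi$ to $\varphi>\chi$ and $\psi>\chi$.
Combined with the rule RCEA, which allows an antecedent to be replaced
by any equivalent, it yields strengthening of the antecedent
\citep{Fine1975,Ellis1977}. \citet{Nute1978,Nute1980} therefore proposed
nonclassical conditional logics, in which only some replacements are
allowed. The difficulty is to say which replacements, and which of the
familiar axioms, can stay \citep[see][]{NuteCross2001}. \citet{Wen2019}
showed that this is delicate: RCEA comes back from cautious monotonicity
and cautious cut, given modest principles about consequents. He concluded
that such logics are difficult to construct.

I will show that, for a natural family of these logics, a complete
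list of what can stay cannot be given. Take one of the usual conditional
logics for the formulas without disjunction. Add disjunction, and allow
four laws, listed as D1--D4 below, to be applied anywhere in a formula.
One of them is SDA with its converse, two are Boolean, and the last is
Stalnaker's distribution law for disjunctive consequents. The extension
is conservative, and it has a simple semantics in which antecedents
present alternatives, in the manner of \citet{AlonsoOvalle2009} and
\citet{Ciardelli2016}. A schema is valid in this semantics exactly when it
can be adopted without changing the disjunction-free theorems. The main
result, Theorem~\ref{thm:main}, is that these schemata are not
recursively enumerable. It holds over Lewis' $\mathbf{V}$ and
$\mathbf{VC}$, over Stalnaker's $\mathbf{C2}$, and over the weaker
systems of Nute that Wen separated from Lewis'. Two levels of
conditionals suffice.

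Single formulas, unlike schemata, can be decided, and I will determine
the cost. For $\mathbf{V}$ and $\mathbf{VC}$ themselves, validity is
co\textsc{NP}-complete at bounded nesting depth and
\textsc{PSpace}-complete in general \citep{FriedmanHalpern1994}. With
D1--D4 it is \textsc{ExpTime}-complete without nesting, and each further
level costs exactly one more exponential (Theorem~\ref{thm:complexity}).
Finally, I will draw two consequences for the puzzle about SDA, one for
restricting RCEA and one for explaining SDA by translation.

Two recent results are close to the main one. \citet{Kocurek2026} proved
that Stalnaker's semantics is not axiomatizable once first-order
quantifiers are added. There are no quantifiers here.
\citet{Almeida2026} proved that Medvedev's logic, which is the schematic
fragment of inquisitive logic \citep{CiardelliRoelofsen2011}, is
undecidable; see also \citet{Pawlowski2026}. Like them, I reduce from
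periodic tiling, but I do not use their theorem. Inquisitive validity
requires one alternative to hold at all worlds, whereas validity here is
ordinary truth at every world. If $>$ were material, the schemata valid
in my sense would just be the classical tautologies.

\section{Preliminaries}

Formulas are built from variables and $\bot$ by $\neg$, $\land$, $\lor$
and $>$. The symbols $\top$, $\to$ and $\leftrightarrow$ are defined from
$\bot$, $\neg$ and $\land$, and so is the classical disjunction
$\bigsqcup_{i}\varphi_{i}=\neg\bigwedge_{i}\neg\varphi_{i}$. A formula is
\emph{basic} if $\lor$ does not occur in it. Its \emph{depth} is the
nesting depth of $>$. The following axioms and rules will be mentioned.
\begin{description}
\item[(ID)] $\varphi>\varphi$
\item[(MOD)] $(\varphi>\neg\varphi)\to(\psi>\neg\varphi)$
\item[(RT)] $(\varphi>\psi)\land(\psi\land\varphi>\chi)\to(\varphi>\chi)$
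\item[(AC)] $(\varphi>\psi)\land(\varphi>\chi)\to(\varphi\land\psi>\chi)$
\item[(CA)] $(\varphi>\chi)\land(\psi>\chi)\to(\varphi\lor\psi>\chi)$
\item[(SDA)] $(\varphi\lor\psi>\chi)\to(\varphi>\chi)\land(\psi>\chi)$
\item[(RCK)] $\dfrac{\psi_{1}\land\ldots\land\psi_{n}\to\psi}
{(\varphi>\psi_{1})\land\ldots\land(\varphi>\psi_{n})\to(\varphi>\psi)}$
\quad$(n\geq0)$
\item[(RCEA)] $\dfrac{\varphi\leftrightarrow\psi}
{(\varphi>\chi)\leftrightarrow(\psi>\chi)}$
\end{description}
A \emph{base logic} is a set of basic formulas which, within the basic
language, contains the tautologies, ID, MOD and RT, and is closed under
modus ponens, RCK and RCEA. With their disjunction written as $\sqcup$,
the systems of \citet{Lewis1973} are base logics. So are Nute's systems
$\mathbf{Vn}$ and $\mathbf{VCn}$ discussed in \citep{Wen2019}.

The laws for $\lor$ are as follows.
\begin{description}
\item[(D1)] $\varphi\land(\psi\lor\chi)\approx(\varphi\land\psi)\lor(\varphi\land\chi)$
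and $(\psi\lor\chi)\land\varphi\approx(\psi\land\varphi)\lor(\chi\land\varphi)$
\item[(D2)] $\neg(\varphi\lor\psi)\approx\neg\varphi\land\neg\psi$
\item[(D3)] $(\varphi\lor\psi>\chi)\approx(\varphi>\chi)\land(\psi>\chi)$
\item[(D4)] $(\alpha>\psi\lor\chi)\approx(\alpha>\psi)\lor(\alpha>\chi)$,
for basic $\alpha$
\end{description}
For a base logic $\LL$, let $\LL^{\lor}$ be the closure under modus ponens
of $\LL$, all tautologies, and all formulas $\chi\leftrightarrow\chi'$ in
which $\chi'$ results from $\chi$ by replacing an occurrence of one side
of a law by the other. Let
\[
\Sch(\LL)=\{\varphi\mid\text{every substitution instance of }\varphi
\text{ is in }\LL^{\lor}\}.
\]
Its members are the \emph{valid schemata} over $\LL$. As an equivalence,
D4 is a theorem of Stalnaker's logic. Over Lewis' $\mathbf{V}$ and
$\mathbf{VC}$ it gives a disjunctive consequent the reading it has in
\citep{Ciardelli2016}, while Lewis' own reading is expressed by $\sqcup$.

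For the semantics, each formula $\varphi$ is given a finite nonempty index
set $I(\varphi)$ and, for each $i\in I(\varphi)$, a basic formula
$\varphi_{i}$, called an \emph{alternative} of $\varphi$.
\begin{itemize}
\item A variable, or $\bot$, is its own single alternative.
\item $\neg\varphi$ has the single alternative $\bigwedge_{i}\neg\varphi_{i}$.
\item $I(\varphi\land\psi)=I(\varphi)\times I(\psi)$, and
$(\varphi\land\psi)_{(i,j)}=\varphi_{i}\land\psi_{j}$.
\item $I(\varphi\lor\psi)$ is the disjoint union of $I(\varphi)$ and
$I(\psi)$, and each index keeps its alternative.
\item $I(\varphi>\psi)$ is the set of functions $s:I(\varphi)\to I(\psi)$,
and $(\varphi>\psi)_{s}=\bigwedge_{i}(\varphi_{i}>\psi_{s(i)})$.
\end{itemize}
This is the pattern of the finite problems of \citet{Medvedev1962} and of
normal forms in inquisitive logic. A basic formula is its own single
alternative. Put $\varphi^{*}=\bigsqcup_{i}\varphi_{i}$.

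A \emph{model} is a triple $(W,f,V)$, where $f:W\times\wp(W)\to\wp(W)$ and
$V$ is a valuation. The truth set $[\alpha]$ of a basic formula is defined
as usual, with $w\in[\alpha>\beta]$ iff $f(w,[\alpha])\subseteq[\beta]$.
Such sets are called \emph{definable}. In general let
$[\varphi]=[\varphi^{*}]$. Then $\neg$, $\land$ and $\lor$ obey their truth
tables, and
\[
w\in[\varphi>\psi]\quad\text{iff}\quad\text{for every }i\text{ there is a }j
\text{ with }f(w,[\varphi_{i}])\subseteq[\psi_{j}].
\]
If selected sets have at most one member, as in Stalnaker's semantics, the
right side just says that $f(w,[\varphi_{i}])\subseteq[\psi]$ for every $i$.

Call a model \emph{regular} if, for all $w$ and all definable $X$ and $Y$,
\begin{description}
\item[(id)] $f(w,X)\subseteq X$,
\item[(mod)] $f(w,X)=\emptyset\Longrightarrow f(w,Y)\cap X=\emptyset$,
\item[(rt)] $f(w,X)\subseteq Y\Longrightarrow f(w,X)\subseteq f(w,X\cap Y)$.
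\end{description}
A world is \emph{accessible} from $w$ if it lies in $f(w,Y)$ for some
definable $Y$. I use regularity only through two consequences, where $X$
is definable.
\begin{description}
\item[(R1)] $f(w,X)$ consists of members of $X$ accessible from $w$, and
it is nonempty if there are any.
\item[(R2)] If $f(w,W)\subseteq X$ and $f(w,X)\subseteq Y$, then
$f(w,W)\subseteq Y$.
\end{description}
The canonical model of a base logic $\LL$ \citep{Chellas1975} consists of
the maximal $\LL$-consistent sets of basic formulas, with
$f(w,[\alpha])=\{u\mid\beta\in u\text{ whenever }(\alpha>\beta)\in w\}$ and
$f$ arbitrary elsewhere. The basic formulas valid in it are exactly those
of $\LL$. It is regular by ID, MOD and RT.

A \emph{ranked model} is a finite model in which each world $w$ has a
finite sequence of nonempty sets of worlds, its \emph{ranks}, such that
$f(w,X)$ is the intersection of $X$ with the first rank that meets $X$,
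and is empty if no rank does. Ranked models are regular. Such a model is
\emph{centered} if the first rank of each $w$ is $\{w\}$. It is a
\emph{Stalnaker model} if in addition all ranks are singletons, and I then
speak of the \emph{list} of $w$. The basic formulas valid in these three
classes form $\mathbf{V}$, $\mathbf{VC}$ and $\mathbf{C2}$, respectively
\citep[Chapter~6]{Lewis1973}. A Stalnaker model is \emph{total} if each
list contains every world. Let $\mathbf{C2U}$ be the set of basic formulas
valid in total Stalnaker models. It includes every system of
\citep[Chapter~6]{Lewis1973} that does not have the absoluteness axiom.

\begin{prop}\label{prop:normal}
Let $\LL$ be a base logic. Then $\varphi\leftrightarrow\varphi^{*}$ is in
$\LL^{\lor}$ for every $\varphi$, and $\varphi\in\LL^{\lor}$ iff
$\varphi^{*}\in\LL$.
\end{prop}
\begin{proof}
For each of D1--D4 there is an evident bijection between the index sets of
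the two sides, under which corresponding alternatives have the same truth
set in every model. The existence of such a bijection is preserved by all
connectives. Hence the replacement axioms are valid in all models, and
$\LL^{\lor}$ is valid in the canonical model of $\LL$. So
$\varphi\in\LL^{\lor}$ implies $\varphi^{*}\in\LL$.

By induction, every $\varphi$ can be rewritten as a disjunction of basic
formulas $\delta_{1},\ldots,\delta_{n}$: use D1 for a conjunction, D2 for a
negation, and D3, D4 and D1, in this order, for a conditional. The basic
formula $\varphi^{*}\leftrightarrow\bigsqcup_{i}\delta_{i}$ is valid in all
models and so belongs to $\LL$. Thus $\varphi\leftrightarrow\varphi^{*}$ is
in $\LL^{\lor}$, which also gives the remaining implication.
\end{proof}

Consequently $\LL^{\lor}$ contains every formula valid in all regular
models, and it is valid in every model of $\LL$. Its basic part is $\LL$.
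The proposition also describes $\Sch(\LL)$ without any semantics.

\begin{cor}\label{cor:safe}
Adding all instances of a schema as axioms to $\LL^{\lor}$ produces no new
basic theorem iff the schema belongs to $\Sch(\LL)$.
\end{cor}

The truth condition shows that ID, MOD, RT, CA and SDA are valid schemata.
When $\LL\subseteq\mathbf{C2U}$, AC is not. For by the derivation in
\citep[Section~4]{Wen2019}, AC and RT make two antecedents interchangeable
when each conditionally implies the other. This applies to $p$ and
$p\lor(p\land q)$, and would give $(p>r)\to(p\land q>r)$.

\section{Non-Axiomatizability of the Valid Schemata}\label{sec:main}

\begin{thm}\label{thm:main}
Let $\LL$ be a base logic contained in $\mathbf{C2U}$. Then $\Sch(\LL)$ is
$\Pi_{1}^{0}$-hard, already for schemata of depth two. In particular it is
not recursively enumerable. If $\LL$ is decidable, $\Sch(\LL)$ is
$\Pi_{1}^{0}$-complete.
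\end{thm}

A \emph{tile system} is a finite nonempty set $T$ with relations
$H,H'\subseteq T\times T$. A \emph{periodic tiling} is a map
$\tau:\mathbb{Z}_{m}\times\mathbb{Z}_{n}\to T$, for some $m,n\geq1$, such
that for all $i$ and $j$,
\[
(\tau(i,j),\tau(i+1,j))\in H\quad\text{and}\quad(\tau(i,j),\tau(i,j+1))\in H'.
\]
Whether a tile system has a periodic tiling is a $\Sigma_{1}^{0}$-complete
problem \citep{Gurevich1972,Jeandel2010}.

The idea is that a schematic letter ranges over formulas with any finite
number of alternatives, and these can serve as the columns or rows of a
torus. An alternative of a conditional is a function. So a single
alternative of a conjunction of conditionals can specify the next column,
the next row, and the tile at each position. Placing this conjunction in an
antecedent keeps all these functions fixed while we pass from one world to
another, and each world checks one position.

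Fix a tile system. Throughout this section $e,d\in\{0,1\}$. Take variables
$x_{0},x_{1},y_{0},y_{1}$, and \emph{markers}
\[
c,\quad c',\quad h_{e},\quad h'_{d},\quad q_{e,d},\quad t^{e,d}\ \ (t\in T).
\]
The markers are the negations of distinct further variables. Thus they have
a single alternative under every substitution. Let $K$ be the conjunction
of the following ten formulas:
\[
\begin{array}{ll}
c>x_{0} & c'>y_{0}\\[2pt]
h_{0}\land x_{0}>\neg c\land x_{1} & h'_{0}\land y_{0}>\neg c'\land y_{1}\\[2pt]
h_{1}\land x_{1}>(\neg c\land x_{0})\lor c\qquad &
h'_{1}\land y_{1}>(\neg c'\land y_{0})\lor c'\\[4pt]
\multicolumn{2}{l}{x_{e}\land y_{d}>\bigvee_{t\in T}t^{e,d}\qquad(e,d\in\{0,1\}).}
\end{array}
\]
Let $\mu_{e,d}$ be the conjunction of
\[
\begin{array}{l}
h_{e},\qquad h'_{d},\qquad\neg c\to q_{1-e,d},\qquad\neg c'\to q_{e,1-d},\\[3pt]
\neg(t_{1}^{e,d}\land t_{2}^{1-e,d})\quad\text{for all }(t_{1},t_{2})\in T^{2}\setminus H,\\[3pt]
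\neg(t_{1}^{e,d}\land t_{2}^{e,1-d})\quad\text{for all }(t_{1},t_{2})\in T^{2}\setminus H'.
\end{array}
\]
Finally put
\[
\begin{aligned}
C_{e,d} & =\bigl(K\land(\top>q_{e,d}\land x_{e}\land y_{d})\bigr)>
\bigl(\neg(\top>\bot)\land(\top>\mu_{e,d})\bigr),\\
\Phi_{T} & =\neg\Bigl(\bigl(K\land(\top>q_{0,0}\land c\land c')\bigr)>\bot\Bigr)
\land\bigwedge_{e,d}C_{e,d}.
\end{aligned}
\]
This formula has depth two and is computable from the tile system.

\begin{lem}\label{lem:sound}
If a substitution instance of $\Phi_{T}$ is true at a world of a regular
model, then there is a periodic tiling.
\end{lem}
\begin{proof}
Let the instance be true at $w$. I keep the same notation for the
substituted formulas. Let $I$ be the disjoint union of $I_{0}=I(x_{0})$ and
$I_{1}=I(x_{1})$, and let $J$ be the disjoint union of $J_{0}=I(y_{0})$ and
$J_{1}=I(y_{1})$. Write $A_{i}$ and $B_{j}$ for the truth sets of the
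alternatives indexed by $i\in I$ and $j\in J$.

By the first conjunct of $\Phi_{T}$ and (R1), there are $\kappa\in I(K)$
and a world $u_{0}$ accessible from $w$ such that $u_{0}\in[K_{\kappa}]$
and $f(u_{0},W)\subseteq[q_{0,0}\land c\land c']$. Fix this $\kappa$. Its
components for the three formulas in the left column are an element
$i_{0}\in I_{0}$, a map $I_{0}\to I_{1}$, and a map
$I_{1}\to I_{0}\cup\{\ast\}$, where $\ast$ indexes the disjunct $c$. Call
$i$ \emph{final} if it is sent to $\ast$. Combine the two maps into
$s:I\to I$, putting $s(i)=i_{0}$ for final $i$. The right column gives
$j_{0}$, a notion of final $j$, and $s':J\to J$ in the same way. The last
four components give a map $g:I\times J\to T$.

For $i\in I_{e}$ and $j\in J_{d}$, the set
\[
Z(i,j)=[K_{\kappa}]\cap\{u\mid f(u,W)\subseteq[q_{e,d}]\cap A_{i}\cap B_{j}\}
\]
is the truth set of an alternative of the antecedent of $C_{e,d}$. Say that
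$(i,j)$ is \emph{reached} if $Z(i,j)$ has a member accessible from $w$.
Since $f(u_{0},[c])\subseteq A_{i_{0}}$ and
$f(u_{0},[c'])\subseteq B_{j_{0}}$, (R2) gives $u_{0}\in Z(i_{0},j_{0})$.
So $(i_{0},j_{0})$ is reached. I claim that if $(i,j)$ is reached, then
\begin{enumerate}
\item[(a)] $(g(i,j),g(s(i),j))\in H$, and $(s(i),j)$ is reached unless $i$
is final;
\item[(b)] $(g(i,j),g(i,s'(j)))\in H'$, and $(i,s'(j))$ is reached unless
$j$ is final.
\end{enumerate}
Let $i\in I_{e}$ and $j\in J_{d}$. By (R1) choose $u\in f(w,Z(i,j))$. It is
an accessible member of $Z(i,j)$ and satisfies the consequent of $C_{e,d}$.
So for $S=f(u,W)$ we have
\[
\emptyset\neq S\subseteq[\mu_{e,d}]\cap A_{i}\cap B_{j}.
\]
In particular $S\subseteq[h_{e}]\cap A_{i}$. Now use $u\in[K_{\kappa}]$ and
(R2). There are two cases.
\begin{enumerate}
\item $i$ is not final. Then $S\subseteq[\neg c]\cap A_{s(i)}$, and
$\mu_{e,d}$ gives $S\subseteq[q_{1-e,d}]$. Hence $u\in Z(s(i),j)$, and
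$(s(i),j)$ is reached.
\item $i$ is final. Then $S\subseteq[c]$, and a second use of (R2) gives
$S\subseteq A_{i_{0}}=A_{s(i)}$.
\end{enumerate}
In both cases $S$ is included in $A_{i}\cap B_{j}$ and in
$A_{s(i)}\cap B_{j}$. By (R2) once more, the markers $g(i,j)^{e,d}$ and
$g(s(i),j)^{1-e,d}$ are true throughout $S$. Since $S$ is a nonempty subset
of $[\mu_{e,d}]$, these two tiles stand in $H$. This proves (a), and (b) is
symmetric.

Let $O=\{s^{n}(i_{0})\mid n\geq0\}$ and $O'=\{s'^{\,n}(j_{0})\mid n\geq0\}$.
A step from a final element returns to $i_{0}$. So every member of $O$ is
obtained from $i_{0}$ by steps from non-final elements, and likewise for
$O'$. By (a) and (b), every pair in $O\times O'$ is reached. Being finite,
$O$ contains a cycle of $s$, and $O'$ contains a cycle of $s'$. The
restriction of $g$ to the product of these cycles is a periodic tiling.
\end{proof}

\begin{lem}\label{lem:complete}
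If there is a periodic tiling, then a substitution instance of $\Phi_{T}$
is true at one world, and false at another, of a total Stalnaker model.
\end{lem}
\begin{proof}
By repeating the tiling we may assume that it is a map
$\tau:\mathbb{Z}_{n}\times\mathbb{Z}_{n}\to T$ with $n$ even. Identify
$\mathbb{Z}_{n}$ with $\{0,\ldots,n-1\}$, and write $\pi i$ for the parity
of $i$. With new variables $a_{i}$ and $b_{j}$, substitute
$\bigvee_{\pi i=e}a_{i}$ for $x_{e}$ and $\bigvee_{\pi j=d}b_{j}$ for
$y_{d}$.

The worlds are $u_{ij}$, for $i,j\in\mathbb{Z}_{n}$, and one more world
$u_{*}$. Let $e=\pi i$ and $d=\pi j$. Of the new variables and the markers,
exactly the following are true at $u_{ij}$:
\begin{itemize}
\item $a_{i}$, $a_{i+1}$, $b_{j}$, $b_{j+1}$, $h_{e}$, $h'_{d}$ and $q_{e,d}$;
\item $\tau(k,l)^{\pi k,\pi l}$, for $k\in\{i,i+1\}$ and $l\in\{j,j+1\}$;
\item $c$ if $i=n-1$, and $q_{1-e,d}$ otherwise;
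\item $c'$ if $j=n-1$, and $q_{e,1-d}$ otherwise.
\end{itemize}
At $u_{*}$, exactly $a_{0}$, $b_{0}$, $c$, $c'$, $q_{0,0}$ and
$\tau(0,0)^{0,0}$ are true. The list of $w=u_{n-1,n-1}$ gives the worlds
$u_{ij}$ in order of decreasing $i+j$, with ties broken arbitrarily, and
ends with $u_{*}$. Every other world lists itself first and the remaining
worlds in any order.

First I compute the alternatives of $K$. The marker $c$ is true somewhere,
and wherever it is true, $a_{0}$ is the only true alternative of $x_{0}$.
The formula $h_{\pi i}\land a_{i}$ is true exactly at the worlds $u_{ij}$
with $j\in\mathbb{Z}_{n}$. There the only true alternative of the
corresponding consequent is $\neg c\land a_{i+1}$ if $i<n-1$, and $c$ if
$i=n-1$. The right column is similar. Lastly, $a_{i}\land b_{j}$ is true
somewhere, and wherever it is true, $t^{\pi i,\pi j}$ holds just for
$t=\tau(i,j)$. Hence there is one index $\kappa_{0}$ with
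$[K_{\kappa_{0}}]=W$, and every other alternative of $K$ is false
everywhere.

By centering, the nonempty truth sets of alternatives of the antecedent of
$C_{e,d}$ are therefore the sets $[q_{e,d}\land a_{i}\land b_{j}]$ with
$\pi i=e$ and $\pi j=d$. Such a set consists of $u_{ij}$, together with
$u_{i-1,j}$ if $i>0$, with $u_{i,j-1}$ if $j>0$, and with $u_{*}$ if
$i=j=0$. Its first member on the list of $w$ is $u_{ij}$. This world
satisfies $\mu_{e,d}$, because $\tau$ is a tiling, and so it satisfies the
consequent of $C_{e,d}$. Thus each $C_{e,d}$ is true at $w$. The first
conjunct of $\Phi_{T}$ is witnessed by $u_{*}$.

At $u_{*}$, on the other hand, $C_{0,0}$ is false, since $u_{*}$ selects
itself from $[q_{0,0}\land a_{0}\land b_{0}]$ and does not satisfy $h_{0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If there is no periodic tiling, every instance of $\neg\Phi_{T}$ is valid
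in all regular models by Lemma~\ref{lem:sound}. So
$\neg\Phi_{T}\in\Sch(\LL)$. If there is one, Lemma~\ref{lem:complete}
refutes an instance of $\neg\Phi_{T}$ in a model of $\LL$. So
$\neg\Phi_{T}\notin\Sch(\LL)$. This proves hardness. If $\LL$ is decidable,
so is $\LL^{\lor}$ by Proposition~\ref{prop:normal}, and the definition of
$\Sch(\LL)$ is then $\Pi_{1}^{0}$.
\end{proof}

Note that Lemma~\ref{lem:complete} substitutes only disjunctions of
variables. So the theorem still holds if schematic letters are restricted
to formulas without conditionals.

\section{Complexity of the Valid Formulas}\label{sec:complexity}

Let $\exp_{0}(n)=n$ and $\exp_{k+1}(n)=2^{\exp_{k}(n)}$. The class
$k$-\textsc{ExpTime} consists of the problems decidable in time
$\exp_{k}(p(n))$ for a polynomial $p$. The class \textsc{Tower} consists of
those decidable in time $\exp_{h(n)}(1)$ for an elementary function $h$,
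and completeness for it is under elementary reductions \citep{Schmitz2016}.

\begin{thm}\label{thm:complexity}
Let $\LL$ be a base logic contained in $\mathbf{C2}$, and let $k\geq1$.
Membership in $\LL^{\lor}$ is $k$-\textsc{ExpTime}-hard for formulas of
depth at most $k$, and \textsc{Tower}-hard for arbitrary formulas. If $\LL$
is $\mathbf{V}$, $\mathbf{VC}$ or $\mathbf{C2}$, these problems are
complete for the respective classes.
\end{thm}

For the lower bounds I use the numbers of one level as the bit positions of
the next. This method goes back to \citet{Stockmeyer1974}. It was used for
modal team logic by \citet{Lueck2018} and for Horn clauses by
\citet{Charalambidis2019}.

Fix $n\geq1$. Let $D_{k}$ be the set of natural numbers that can be written
with $\exp_{k}(n)$ bits, and let $\tp$ denote its largest member. Thus
$D_{k}$ is the set of bit positions for $D_{k+1}$, with $0$ the least
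significant. An \emph{operation} is one of the following partial functions
on $D_{k}$:
\begin{itemize}
\item $\id$, the identity, and $\zero$, its restriction to $\{0\}$;
\item $\pred$, which sends each $x>0$ to $x-1$;
\item $\shift_{ab}$, for $a,b\in\{0,1\}$, which is defined when the most
significant bit is $a$, and which deletes that bit and appends $b$ at the
other end.
\end{itemize}

A \emph{program} consists of finitely many predicates, one of them a goal
$G$, and finitely many clauses $P\Leftarrow F[P_{1},\ldots,P_{m}]$, where
$F$ is an operation and $m\geq0$. When $F(x)$ is defined, this clause
derives the \emph{fact} $P(x)$ from the premises
$P_{1}(F(x)),\ldots,P_{m}(F(x))$. Some predicates may be designated as
\emph{inputs}. They head no clause, and their facts are given in advance.

A \emph{coding of level $k$} consists of the following data, where
$e\in\{0,1\}$ and all formulas have depth at most $k$:
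\begin{itemize}
\item formulas $X^{e}$, with a designated alternative $\xi_{x}^{e}$ for each
$x\in D_{k}$;
\item a formula $\gamma_{F}^{e}$ for each operation $F$, and a basic formula
$\theta$;
\item whenever $F(x)$ is defined, a Stalnaker model with a distinguished
world, called the \emph{sample} $U(F,e,x)$. This world is said to have
\emph{$e$-value} $x$ and $(1-e)$-value $F(x)$.
\end{itemize}
These must satisfy three conditions.
\begin{description}
\item[(S1)] In a regular model, if $\gamma_{F}^{e}\land\xi_{x}^{e}$ is true
at a world, then $F(x)$ is defined and $\xi_{F(x)}^{1-e}$ is true there. If
$\theta$ is true at a world, so is $\xi_{\tp}^{0}$.
\item[(S2)] $U(F,e,x)$ satisfies $\gamma_{F}^{e}$. Every sample with
$0$-value $\tp$ satisfies $\theta$.
\item[(S3)] Samples with the same $e$-value satisfy the same alternatives of
$X^{e}$. A sample satisfies $\xi_{x}^{e}$ iff its $e$-value is $x$.
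\end{description}

Given a coding and a program $\Pi$, take new variables $q_{P}^{e}$ for its
predicates. Let $\Gamma(\Pi)$ be the conjunction of
$\neg(q_{G}^{0}\land\theta>\bot)$ and the formulas
\[
q_{P}^{e}\land X^{e}\ >\bigsqcup_{P\Leftarrow F[P_{1},\ldots,P_{m}]}
\bigl(\gamma_{F}^{e}\land q_{P_{1}}^{1-e}\land\ldots\land q_{P_{m}}^{1-e}\bigr)
\]
for both $e$ and all non-input $P$. Its depth is at most $k+1$. Let
$\Fact(w)$ be the set of facts $P(x)$ such that, for some $e$, a world
accessible from $w$ satisfies $q_{P}^{e}\land\xi_{x}^{e}$.

\begin{lem}\label{lem:program}
\begin{enumerate}
\item[(i)] Let $\Gamma(\Pi)$ be true at $w$ in a regular model. Then
$G(\tp)\in\Fact(w)$, and every non-input member of $\Fact(w)$ follows by a
clause from premises in $\Fact(w)$.
\item[(ii)] Let $G(\tp)$ be derivable from given input facts. Then
$\Gamma(\Pi)$ is true at a world $w$ of a Stalnaker model with the following
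properties. The world $w$ satisfies no $q_{P}^{e}$ and is on no other
world's list. The other members of its list are copies of samples. The
$e$-values of those satisfying $q_{P}^{e}$ are exactly the $x$ for which
$P(x)$ is derivable.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), $G(\tp)\in\Fact(w)$ by (R1) and (S1). Suppose that $P$ is not an
input and an accessible world satisfies $q_{P}^{e}\land\xi_{x}^{e}$. By (R1)
some world is selected for this alternative. For some clause, it satisfies
$\gamma_{F}^{e}$ and all the $q_{P_{i}}^{1-e}$. By (S1), $F(x)$ is defined
and this world witnesses $P_{i}(F(x))\in\Fact(w)$ for each $i$.

For (ii), enumerate the derivable facts so that each non-input fact follows
from earlier ones by a chosen clause $P\Leftarrow F[P_{1},\ldots,P_{m}]$.
For input facts put $F=\id$ and $m=0$. For each fact $P(x)$ and each $e$,
take a disjoint copy of the model of $U(F,e,x)$, and call its distinguished
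world $v(P,x,e)$. Make $q_{P}^{e}$ and the $q_{P_{i}}^{1-e}$ true there. All
other values of the new variables are false. Add a world $w$, whose list
continues with the worlds $v(P,x,e)$ in the order of the enumeration. None
of this affects the formulas of the coding inside the copies.

A member of the list which satisfies $q_{P}^{e}$ and has $e$-value $x$ is
either $v(P,x,e)$, or was introduced for a fact having $P(x)$ as a premise.
This gives the claim about values. In the second case it is preceded by
$v(P,x,e)$, which satisfies the same alternatives of $X^{e}$ by (S3). So any
world selected for an alternative of $q_{P}^{e}\land X^{e}$ has the form
$v(P,x,e)$. For non-input $P$ it satisfies the consequent by (S2). Finally,
$v(G,\tp,0)$ satisfies $q_{G}^{0}\land\theta$.
\end{proof}

\begin{lem}\label{lem:coding}
There is a coding of every level $k$ whose formulas $X^{e}$,
$\gamma_{F}^{e}$ and $\theta$ have length $2^{O(k+1)}n^{2}$ and can be
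computed in time polynomial in this bound.
\end{lem}
\begin{proof}
At level $0$, let $X^{e}=\bigwedge_{i<n}(p_{i}^{e}\lor\neg p_{i}^{e})$, and
let $\xi_{x}^{e}$ be the alternative that spells out $x$. The formulas
$\gamma_{F}^{e}$ and $\theta$ are the evident basic Boolean descriptions, of
length $O(n^{2})$. The samples are one-world models.

Suppose that level $k$ is given. For $d,b\in\{0,1\}$ take a predicate
$B_{b}^{d}$, where $B_{b}^{d}(x)$ is to say that bit $x$ of the $d$-value is
$b$. For each operation $F$ and each $d$, define a program $\Pi_{F}^{d}$ with
inputs $\In_{b}=B_{b}^{d}$, and write $\Out_{b}$ for $B_{b}^{1-d}$. All
these programs contain the clauses
\[
Z\Leftarrow\zero[\,],\quad Z\Leftarrow\pred[Z,\In_{0}],\quad
N\Leftarrow\pred[N],\quad N\Leftarrow\pred[\In_{1}].
\]
So $Z(x)$ says that all input bits below $x$ are $0$, and $N(x)$ says that
one of them is $1$. The other clauses are as follows, with $r$ ranging over
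$\{0,1\}$.
\[
\begin{array}{lll}
\id: & \Out_{r}\Leftarrow\id[\In_{r}] & G\Leftarrow\id[\,]\\[4pt]
\zero: & \Out_{r}\Leftarrow\id[\In_{r}] & G\Leftarrow\id[Z,\In_{0}]\\[4pt]
\pred: & \Out_{r}\Leftarrow\id[N,\In_{r}] & G\Leftarrow\id[N]\\
 & \Out_{r}\Leftarrow\id[Z,\In_{1-r}]\qquad & G\Leftarrow\id[\In_{1}]\\[4pt]
\shift_{ab}:\quad & \Out_{r}\Leftarrow\pred[\In_{r}] & G\Leftarrow\id[\In_{a}]\\
 & \Out_{b}\Leftarrow\zero[\,]
\end{array}
\]
Let the input facts be the bits of $y\in D_{k+1}$. Then $G(\tp)$ is derivable
iff $F(y)$ is defined, and in that case the derivable $\Out$-facts are exactly
the bits of $F(y)$. Moreover, there is no infinite chain of facts in which
each is a premise for the one before.

Define the formulas of level $k+1$ by
\[
\hat{X}^{d}=\bigwedge_{b,e}\bigl(q_{B_{b}^{d}}^{e}\land X^{e}>\bot\lor\top\bigr),
\qquad\hat{\gamma}_{F}^{d}=\Gamma(\Pi_{F}^{d}),\qquad
\hat{\theta}=\bigwedge_{e}\bigl(q_{B_{0}^{0}}^{e}>\bot\bigr).
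\]
An alternative of $\hat{X}^{d}$ assigns $\bot$ or $\top$ to each alternative
of each of the four antecedents. Let $\hat{\xi}_{y}^{d}$ assign $\bot$ to
$q_{B_{b}^{d}}^{e}\land\xi_{x}^{e}$ when bit $x$ of $y$ is not $b$, and assign
$\top$ in all other cases. By (R1), in a regular model,
\begin{equation}\label{eq:bits}
w\in[\hat{\xi}_{y}^{d}]\quad\text{iff}\quad\text{bit }x\text{ of }y\text{ is }b
\text{ whenever }B_{b}^{d}(x)\in\Fact(w).
\end{equation}
The sample $\hat{U}(F,d,y)$ is the world supplied by
Lemma~\ref{lem:program}(ii) for $\Pi_{F}^{d}$ with the bits of $y$ as input.

For (S1), let $\hat{\gamma}_{F}^{d}\land\hat{\xi}_{y}^{d}$ be true at $w$. By
(\ref{eq:bits}), the input facts in $\Fact(w)$ are correct for $y$. By
Lemma~\ref{lem:program}(i) and induction along premises, every member of
$\Fact(w)$ is derivable from the bits of $y$. One member is $G(\tp)$. So
$F(y)$ is defined, and (\ref{eq:bits}) gives $\hat{\xi}_{F(y)}^{1-d}$. If
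$\hat{\theta}$ is true at $w$, then $\Fact(w)$ contains no $B_{0}^{0}$-fact,
and (\ref{eq:bits}) gives $\hat{\xi}_{\tp}^{0}$.

(S2) follows directly from Lemma~\ref{lem:program}(ii).

For (S3), the alternatives of $\hat{X}^{d}$ true at a new sample depend only
on which alternatives of the formulas $q_{B_{b}^{d}}^{e}\land X^{e}$ are true
somewhere on its list. By (S3) at level $k$, this depends only on the
$e$-values of the members satisfying $q_{B_{b}^{d}}^{e}$. These values are
exactly the positions at which the $d$-value of the sample has bit $b$. For
the same reason, the $B_{b}^{d}$-facts of the sample are exactly the bits of
its $d$-value. The second half of (S3) now follows from (\ref{eq:bits}).

Each new formula is built from boundedly many symbols and boundedly many
copies of $X^{e}$, $\gamma_{F}^{e}$ and $\theta$. This gives the bound on
length and time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
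First I prove the lower bounds. A problem in $k$-\textsc{ExpTime} is decided
by a one-tape alternating Turing machine in space $\exp_{k-1}(p(m))$, where
$m$ is the length of the input and $p$ is a polynomial \citep{Chandra1981}.
By adding a clock, we may assume that all branches halt.

Regard a member of $D_{k-1}$ as a circular tape, which $\shift_{ab}$ rotates
by one bit while overwriting $a$ with $b$. Code the tape symbols, with marks
for the head and the left end, by blocks whose common length is a power of
two. Code the blank by a block of ones. Take for $n$ a sufficiently large
power of two, polynomial in $m$. A program $\Pi$ without inputs can then act
as a finite control. Its predicates are states, a choice of clauses is
existential branching, and a list of premises is universal branching.
Starting from $G(\tp)$, it writes the initial configuration, using
polynomially many states. Thereafter it remembers the machine's state and
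scanned symbol, branches on the transitions, and carries out a transition in
one revolution of the tape. The look-ahead of two blocks needed for this is
guessed. A wrong guess leads within two blocks to a fact for which no clause
applies.

Thus $G(\tp)$ is derivable iff the machine accepts, and no infinite chain of
premises starts from $G(\tp)$. Form $\Gamma(\Pi)$ with the coding of level
$k-1$. If the machine accepts, this formula is true somewhere in a Stalnaker
model, by Lemma~\ref{lem:program}(ii). If it is true somewhere in a regular
model, the machine accepts, by Lemma~\ref{lem:program}(i) and induction along
premises. Hence $\neg\Gamma(\Pi)\in\LL^{\lor}$ iff the machine rejects. The
formula has depth at most $k$, and for fixed $k$ the reduction takes
polynomial time. If $k$ grows elementarily with $m$, the reduction is
elementary and applies to any problem in \textsc{Tower}. Both lower bounds
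follow, since the classes are closed under complement.

Now I prove the upper bounds. Let $\|\psi\|$ be the total length of the
alternatives of $\psi$. Under a Boolean connective, $\log\|\cdot\|$ is at most
a constant plus the sum of its values on the arguments. Also
$\log\|\psi>\chi\|$ is bounded by a polynomial in $\|\psi\|+\|\chi\|$. So for
fixed $d$,
\begin{equation}\label{eq:size}
\|\psi\|\leq\exp_{d+1}(O(m))\quad\text{if }\psi\text{ has length at most }m
\text{ and depth at most }d.
\end{equation}

Let $\varphi$ have length $m$ and depth at most $k$. It suffices to decide
whether $\varphi$ is true somewhere in a ranked model of the appropriate kind.
Let $\Sigma$ consist of the subformulas of $\varphi$ and of all the formulas
$\psi_{i}>\chi_{j}$, where $\psi>\chi$ is a subformula of $\varphi$ of depth
less than $k$. By (\ref{eq:size}), $|\Sigma|\leq\exp_{k-1}(O(m))$. For any
$\psi>\chi$ in $\Sigma$, each alternative of $\psi$ or $\chi$ is equivalent to
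a conjunction of members of $\Sigma$ of smaller depth than $\psi>\chi$. This
is trivial for basic formulas. For subformulas of $\varphi$ it follows by
induction, since a negation is equivalent to its single alternative.

A \emph{type} is a subset of $\Sigma$ that respects the truth tables. Identify
each of the alternatives just mentioned with the set of types containing all
its conjuncts. Given a set $S$ of types, a \emph{ranking for} a type $t$ is a
sequence of nonempty subsets of $S$ whose selection function makes a
conditional of $\Sigma$ true iff it belongs to $t$. For $\mathbf{VC}$ and
$\mathbf{C2}$ the first rank must be $\{t\}$, and for $\mathbf{C2}$ all ranks
must be singletons. As in \citep{Pratt1979}, start with all types and
repeatedly delete those that have no ranking over the remaining ones. The
types realized in a ranked model of the right kind are never deleted.
Conversely, any surviving types form such a model with their rankings. In it,
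truth of a member of $\Sigma$ coincides with membership, by induction on depth
and then on length. So $\varphi$ is satisfiable iff it belongs to a survivor.

It remains to test whether $t$ has a ranking. Suppose it has one. For each
conditional in $\Sigma\setminus t$, choose an alternative $A$ of its antecedent
whose selected set is included in no alternative of its consequent. At most
$|\Sigma|$ selected types witness this: for each member of $\Sigma$ missing
from some selected type, take one such type. Split every rank into the set of
all witnesses chosen from it, if there are any, followed by singletons.
Selected sets can only shrink, and they keep their witnesses. So the result is
again a ranking for $t$, and its ranks have size at most $|\Sigma|^{2}$.

We therefore try all choices of the alternatives $A$, and build a sequence
greedily, much as in \citep{Pearl1990}. A nonempty $R\subseteq S$ of size at
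most $|\Sigma|^{2}$, or of size one for $\mathbf{C2}$, may be appended if the
following hold.
\begin{enumerate}
\item For each conditional in $t$ and each alternative $A'$ of its antecedent
that meets no earlier rank, $R\cap A'$ is included in an alternative of its
consequent.
\item For each conditional in $\Sigma\setminus t$ whose chosen $A$ meets no
earlier rank, $R\cap A$ is empty or is included in no alternative of its
consequent.
\end{enumerate}
For $\mathbf{VC}$ and $\mathbf{C2}$ we must begin by appending $\{t\}$, and we
fail if this is not allowed. We continue until no new set can be appended. If
every chosen $A$ has then been met, the sequence is a ranking for $t$.
Conversely, a set that may be appended remains so when more sets precede it.
So for the right choice of the alternatives $A$, the procedure appends all
ranks of the split ranking above, and it succeeds.

The whole algorithm takes time polynomial in $2^{|\Sigma|^{3}}$ and
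$\exp_{k}(O(m))$, as required. For a basic formula of any depth, $\Sigma$ is
just its set of subformulas, and the time is exponential. For arbitrary
$\varphi$, the formula $\varphi^{*}$ can be computed in time $\exp_{O(m)}(1)$.
So Proposition~\ref{prop:normal} gives membership in \textsc{Tower}.
\end{proof}

\section{Consequences for the Puzzle about SDA}

Of the responses to the conflict between SDA and RCEA surveyed in
\citep{Wen2019}, one keeps SDA and admits only some cases of RCEA. Ideally one
would admit every case that does no harm. In the presence of D1--D4,
Corollary~\ref{cor:safe} says which schemata these are. But they cannot be
listed, even if only tautological equivalence is considered.

\begin{cor}\label{cor:rcea}
Let $\LL$ be a base logic contained in $\mathbf{C2U}$. Consider the pairs
$(\varphi,\psi)$ of tautologically equivalent formulas, possibly containing
conditionals, such that $(\varphi>z)\leftrightarrow(\psi>z)$ belongs to
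$\Sch(\LL)$, where $z$ is a new variable. The set of these pairs is not
recursively enumerable.
\end{cor}
\begin{proof}
With a new variable $p$, let $\varphi=p\sqcup\Phi_{T}$ and
$\psi=\varphi\lor\Phi_{T}$. Suppose there is no periodic tiling. By
Lemma~\ref{lem:sound} and (id), every instance of $\Phi_{T}>z$ is valid in
regular models. So the pair is in the set, by D3.

Suppose there is one. Take the instance and model of Lemma~\ref{lem:complete},
and make $p$ and $z$ true at exactly one world, at which the instance is false.
There $\varphi>z$ is true by centering, and $\Phi_{T}>z$ is false by totality.
Hence $\psi>z$ is false there, and the pair is not in the set.
\end{proof}

Another response, due to \citet{Loewer1976} and \citet{Lewis1977}, leaves the
logic alone and treats simplification as a matter of translating English into
the formal language. Proposition~\ref{prop:normal} shows that a translation
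always exists. The next result shows that it can be very long, whatever method
is used to find it.

\begin{prop}\label{prop:succinct}
For each $k\geq1$ there are formulas $\varphi_{n}$, for $n\geq1$, of depth at
most $k$ and length $O(n^{2})$, with the following property. If $\LL$ is a base
logic contained in $\mathbf{C2}$, $\alpha$ is basic, and
$\varphi_{n}\leftrightarrow\alpha$ is in $\LL^{\lor}$, then $\alpha$ has at
least $\exp_{k}(n)/2$ distinct conditional subformulas.
\end{prop}
\begin{proof}
Use the coding of level $k-1$, and let $\varphi_{n}=\Gamma(\Pi)$, where $\Pi$
has the clauses $G\Leftarrow\zero[\,]$ and $G\Leftarrow\pred[G]$. The formulas
$\varphi_{n}$ and $\alpha$ are equivalent in all Stalnaker models. So both are
true at the world $w$ of Lemma~\ref{lem:program}(ii).

Let $\alpha$ have $m$ distinct conditional subformulas. Remove from the list of
$w$ everything except $w$ and the at most $m$ worlds selected for their
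antecedents. Truth at other worlds is unaffected, as $w$ is on no other list.
By induction, the subformulas of $\alpha$ also keep their truth values at $w$.
Hence $\varphi_{n}$ is still true at $w$. By Lemma~\ref{lem:program}(i),
$\Fact(w)$ contains $G(x)$ for all $\exp_{k}(n)$ members $x$ of $D_{k-1}$. But
$w$ witnesses none of these facts, and by (S3) each other remaining world
witnesses at most two. So $2m\geq\exp_{k}(n)$.
\end{proof}

The number of exponentials is exact. To translate a formula of depth $k$ and
length $m$, replace each outermost conditional $\psi>\chi$ by
$\bigwedge_{i}\bigsqcup_{j}(\psi_{i}>\chi_{j})$, and each remaining $\lor$ by
$\sqcup$. By (\ref{eq:size}), the result has length at most $\exp_{k}(O(m))$.

The results depend on D1--D4 to different degrees. For $k=1$, the formulas used
in the lower bounds of Theorem~\ref{thm:complexity} and
Proposition~\ref{prop:succinct} contain $\lor$ only in antecedents of the form
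$q\land\bigwedge_{i}(p_{i}\lor\neg p_{i})$, whose alternatives are pairwise
incompatible. Those two bounds thus hold for any account that evaluates these
alternatives one by one in Lewis' or Stalnaker's semantics. This includes the
lifting of \citet{Ciardelli2016}, which keeps only maximal alternatives and so
gives up SDA for antecedents such as $p\lor(p\land q)$. By contrast,
Theorem~\ref{thm:main}, Corollary~\ref{cor:rcea} and the lower bounds for
$k\geq2$ use D4 inside antecedents, and they use alternatives that need not be
maximal. I have not proved them for accounts that lack either feature. For a
Stalnakerian, however, D1, D2 and D4 are equivalences already accepted. If these
remain replaceable when SDA and its converse are added as a fourth law, then no
effective system of axioms and rules yields exactly the resulting valid
schemata.

\end{document}
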